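\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\kl}{\operatorname{kl}}

\title{On the best constant in exponential inequalities\\ for fixed-size sampling designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chauvet and Gerber proved a sub-Gaussian inequality, with constant $8$, for the Horvitz-Thompson estimator under fixed-size designs satisfying the conditional Sen-Yates-Grundy conditions. We show that the best constant for this class lies between $4.035$ and $4.045$. This follows from a new tail bound and from a construction of designs with equal inclusion probabilities, which attain its exponent outside one explicit range of parameters. For fixed-size conditionally negatively associated designs with sampling fraction $f$, the best constant is exactly $4(1-f)$. The two classes, which had been stated to coincide, thus have different constants. Finally, the best constant is $2$ for Chao's procedure, Till\'e's elimination procedure, the generalized Midzuno method and Brewer's method, although the last of these need not be negatively associated.
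\end{abstract}

\section{Introduction}

In this paper we study how far the exponential inequalities of \citet{CG} can be improved. For a sample of fixed size $n$ from a population of size $N$, these inequalities take the form
\begin{equation}\label{eq:K}
\Pr(\hat t_{y\pi}-t_y\ge N\epsilon)\le \exp\left(-\frac{N^2\epsilon^2}{K\,n\,\|\check y\|_\infty^2}\right),\qquad \forall \epsilon\ge0,
\end{equation}
where $\hat t_{y\pi}$ is the Horvitz-Thompson estimator of the total $t_y$ and $\check y_k=y_k/\pi_k$. They are proved with $K=8$, under the conditional Sen-Yates-Grundy conditions and for four sampling procedures. The sample size that \eqref{eq:K} prescribes for a given accuracy is proportional to $K$, so it is useful to know how small $K$ can be.

Our main result is that, under the conditional Sen-Yates-Grundy conditions, the best constant lies between $4.035$ and $4.045$. The value $8$ can therefore be almost halved, but it cannot be halved. We do not determine the further decimals. The result comes from a finer tail bound, whose exponent we show to be exact outside one explicit range of parameters.

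We also find the exact constant for the neighbouring classes, among which are the negatively associated (NA) and conditionally negatively associated (CNA) designs. The table below summarizes the results. All the designs are of fixed size, and the definitions are given in Section \ref{sec:prelim}.
\begin{center}
\begin{tabular}{lc}
\hline
Class of designs & Best $K$ in \eqref{eq:K}\\
\hline
$\Pr(T\subset S)\le\prod_{k\in T}\pi_k$ for all sets $T$ & $8$\\
Conditional Sen-Yates-Grundy conditions & in $(4.035,\,4.045)$\\
NA designs, or CNA designs & $4$\\
Chao, Till\'e, generalized Midzuno, or Brewer & $2$\\
\hline
\end{tabular}
\end{center}
When the sampling fraction $f=n/N$ is prescribed, the first and third values become $8(1-f)$ and $4(1-f)$. All our lower bounds use equal inclusion probabilities and a variable taking two values. They hold on the exponential scale, so a constant factor in front of the exponential would not affect them.

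The closest earlier results are upper bounds. \citet{PP} obtain the constant $8$ for Lipschitz statistics under the stochastic covering property. \citet{BC} give a Bernstein inequality for NA designs, and \citet{FH} obtain the equivalent of $K\approx4.33$ for counts under ordered pivotal sampling. Sampling with replacement has the constant $2$ \citep{Hoe}. We are not aware of an earlier lower bound above $2$ for the second or third class in the table.

Our strategy differs from the martingale approach of \citet{CG}. For the upper bound, we condition on a sampled unit drawn proportionally to its contribution to the estimator, and argue by induction on $n$. For the lower bounds, we split the population into two groups and make the allocation of the sample between them as variable as the assumptions permit.

Section \ref{sec:prelim} fixes the notation. Section \ref{sec:syg} contains the results under the conditional Sen-Yates-Grundy conditions (Theorems \ref{th:upper}--\ref{th:const}). Section \ref{sec:na} treats NA and CNA designs (Theorem \ref{th:na}) and compares the bounds with earlier ones. The four procedures are studied in Section \ref{sec:four}, and Section \ref{sec:conc} concludes. The proofs are deferred to the appendix.

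\section{Preliminaries}\label{sec:prelim}

\subsection{Set-up and notation}

A random sample $S$ of fixed size $n$ is drawn from a population $U$ of size $N>n$, and $f=n/N$. We write $I_k$ for the indicator of $\{k\in S\}$, $\pi_k=\Pr(k\in S)>0$ and $\pi_{kl}=\Pr(k,l\in S)$. The same probabilities given $T\subset S$ are denoted by $\pi_{k|T}$ and $\pi_{kl|T}$. The total $t_y=\sum_{k\in U}y_k$ is estimated by $\hat t_{y\pi}=\sum_{k\in S}\check y_k$. The \emph{best constant} for a class of designs is the infimum of the numbers $K$ such that \eqref{eq:K} holds for every design in the class and every non-zero variable $y$.

Let $R=\max_k\check y_k-\min_k\check y_k$. We assume that $R>0$, since otherwise the estimator is exact, and we put
\begin{equation}\label{eq:norm}
w_k=\frac{\check y_k-\min_l\check y_l}{R}\in[0,1],\quad W=\sum_{k\in S}w_k,\quad \mu=\frac{E(W)}{n},\quad \delta=\frac{N\epsilon}{nR}.
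\end{equation}
Then $0<\mu<1$. As the size is fixed, the event in \eqref{eq:K} is $\{W-E(W)\ge n\delta\}$, and it is empty if $\delta>1-\mu$. Since $R\le2\|\check y\|_\infty$, inequality \eqref{eq:K} is implied by
\begin{equation}\label{eq:K2}
\Pr\{W-E(W)\ge n\delta\}\le\exp(-4n\delta^2/K).
\end{equation}
The two inequalities are equivalent when $\check y_k=1$ on a set $A$ and $\check y_k=-1$ elsewhere, in which case $W=|S\cap A|$.

We write $(x)_a=x(x-1)\cdots(x-a+1)$, $x^+=\max(x,0)$, and
\[
\varphi(x)=(1+x)\log(1+x)-x,\qquad \psi(x)=\tfrac12\{\varphi(x)+\varphi(-x)\}.
\]
Finally, $\kl(x,p)=x\log(x/p)+(1-x)\log\{(1-x)/(1-p)\}$.

\subsection{Two-group designs}

Let $U$ be partitioned into two groups $A$ and $B$, of sizes $N_A$ and $N_B$. A \emph{two-group design} first draws an integer $X$ from a given distribution. It then selects independent simple random samples, of size $X$ in $A$ and of size $Z=n-X$ in $B$. If $T$ has $a$ units in $A$ and $b$ units in $B$, then
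\begin{equation}\label{eq:two}
\Pr(T\subset S\mid X)=\frac{(X)_a\,(Z)_b}{(N_A)_a\,(N_B)_b}.
\end{equation}
The inclusion probabilities are equal when $E(X)/N_A=E(Z)/N_B$.

\subsection{Assumptions}

We consider two assumptions on a fixed-size design.
\begin{itemize}
\item[$(H_0)$] For all $T\subset U$, $\Pr(T\subset S)\le\prod_{k\in T}\pi_k$.
\item[$(H_1)$] For all $T$ with $\Pr(T\subset S)>0$ and all distinct $k,l\notin T$, $\pi_{kl|T}\le\pi_{k|T}\,\pi_{l|T}$.
\end{itemize}
Assumption $(H_1)$ is the set of conditional Sen-Yates-Grundy conditions of \citet{CG}. It says that $\pi_{k|T}$ does not increase with $T$, and so it implies $(H_0)$.

A design is NA if any two non-decreasing functions of disjoint sets of indicators have a non-positive covariance. It is CNA if it remains NA whenever the values of some indicators are fixed. Clearly, CNA implies both NA and $(H_1)$. Under NA, we have \citep{JP}
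\begin{equation}\label{eq:prod}
E\prod_k g_k(I_k)\le\prod_k E\,g_k(I_k)
\end{equation}
for non-negative functions $g_k$ that are all non-decreasing or all non-increasing. In particular, NA implies $(H_0)$.

\subsection{A preliminary example}\label{sec:ex}

Let $n=2$ and $N_A=N_B=M\ge2$. Give probability $M^{-2}$ to each pair of units from the same group, and $M^{-3}$ to each of the other pairs. These probabilities sum to one and $\pi_k=1/M$, so $(H_1)$ holds. Moreover,
\begin{equation}\label{eq:pair}
\Pr(Z=0)=\Pr(Z=2)=\tfrac12(1-1/M).
\end{equation}
For $M=3$, the sample misses $B$ with probability $1/3$, whereas \eqref{eq:prod} would bound this probability by $8/27$. Hence $(H_1)$ does not imply NA.

\section{Conditional Sen-Yates-Grundy designs}\label{sec:syg}

\begin{theo}\label{th:upper}
Suppose that the design is of fixed size and satisfies $(H_1)$. With the notation \eqref{eq:norm}, if $0\le\delta\le1-\mu$, then
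\[
\Pr(\hat t_{y\pi}-t_y\ge N\epsilon)\le e^{-nJ(\mu,\delta)},
\]
where
\[
J(\mu,\delta)=\int_0^\delta\log\left(1+\frac{t}{\min(\mu,\,1-\mu-\delta+t)}\right)dt.
\]
\end{theo}

The integral can be computed. If $\mu\ge1/2$, the minimum is always its second argument, and
\begin{equation}\label{eq:J1}
J(\mu,\delta)=(1-\mu)\,\psi\{\delta/(1-\mu)\}.
\end{equation}
If $\mu<1/2$, put $h=(\delta-1+2\mu)^+/\mu\in[0,1]$. Splitting the integral at $t=\mu h$ gives $\mu\{\psi(h)+\varphi(\delta/\mu)-\varphi(h)\}$, that is,
\begin{equation}\label{eq:J2}
J(\mu,\delta)=\mu\,\varphi(\delta/\mu)-\mu\int_0^h\log\sqrt{1-t^2}\,dt.
\end{equation}
For the lower bound, we set $\bar J=J$ if $\mu\ge1/2$, and otherwise
\begin{equation}\label{eq:Jbar}
\bar J(\mu,\delta)=\mu\,\varphi(\delta/\mu)-\mu\int_0^h\log\{1-\varphi(-t)\}\,dt.
\end{equation}

\begin{theo}\label{th:lower}
Let $0<\mu<1$, $0<\delta<1-\mu$ and $\zeta>0$. For every sufficiently large $n$, there exist a population, a design of fixed size $n$ with equal inclusion probabilities satisfying $(H_1)$, and a subset $A$, such that $X=|S\cap A|$ satisfies $|E(X)/n-\mu|\le\zeta$ and
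\[
\Pr\{X-E(X)\ge n\delta\}\ge e^{-n\{\bar J(\mu,\delta)+\zeta\}}.
\]
\end{theo}

We have $\bar J=J$ when $\mu\ge1/2$ or $\delta\le1-2\mu$. In both cases, $J$ is thus the exact worst-case exponent under $(H_1)$. In the remaining range, $\bar J-J=\mu\{h^4/24+O(h^5)\}$ as $h\to0$. The two exponents are close enough to give the best constant to two decimal places.

\begin{theo}\label{th:const}
The best constant $K_1$ for fixed-size designs satisfying $(H_1)$ is such that
\[
4.035<K_1<4.045.
\]
The same bounds hold for the subclass of designs with equal inclusion probabilities.
\end{theo}

Theorem \ref{th:upper} also gives a sharp bound on the probability of missing a domain.

\begin{cor}\label{cor:miss}
For a fixed-size design satisfying $(H_1)$ and any $B\subset U$,
\[
\Pr(S\cap B=\emptyset)\le 2^{-\sum_{k\in B}\pi_k}.
\]
The base $2$ cannot be replaced by a larger number.
\end{cor}

For NA designs, by contrast, \eqref{eq:prod} gives the base $e$.

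\subsection{Comparison with \citet{CG}}\label{sec:cg}

Theorem 2 of \citet{CG} states that $K_1\le8$. If $|y_k|\le M$ and $\pi_k\ge cn/N$ for all $k$, then \eqref{eq:K} yields the bound $\exp\{-nc^2\epsilon^2/(KM^2)\}$. Theorem \ref{th:const} reduces the sample size prescribed by this bound by more than $49\%$. It also shows that no further reduction of more than $0.25\%$ is possible, since our examples have $c=1$ and $|y_k|=M$.

Section 3 of their paper states that $(H_1)$ is equivalent to CNA, as a consequence of the theorem of \citet{FM}. That theorem also requires negative correlations after conditioning on the \emph{exclusion} of units, and Section \ref{sec:ex} shows that the equivalence fails. Their proof of $K_1\le8$ does not use it. Their conclusion that three procedures are CNA does use it, but remains true by Theorem \ref{th:four} below.

\section{NA and CNA sampling designs}\label{sec:na}

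\begin{theo}\label{th:na}
Let $f\in(0,1)$ be rational, and consider fixed-size designs with $n/N=f$, the population size being arbitrary.
\begin{itemize}
\item[(i)] The best constant under $(H_0)$ is $8(1-f)$.
\item[(ii)] The best constant for NA designs is $4(1-f)$, and so is the best constant for CNA designs.
\end{itemize}
These values are unchanged if equal inclusion probabilities are imposed.
\end{theo}

Letting $f\to0$ gives the values $8$ and $4$ announced in the introduction. The constant of \citet{CG} is therefore the best one for the weaker assumption $(H_0)$.

\subsection{Comparison with \citet{BC}}

With equal inclusion probabilities, the bound that \citet[equation (3.3)]{CG} deduce from \citet{BC} for NA designs reads
\[
2\exp\left(-\frac{N^2\epsilon^2}{8(1-f)n\|\check y\|_\infty^2+(4/3)N\epsilon\|\check y\|_\infty}\right).
\]
They observe that it is not uniformly dominated by \eqref{eq:K} with $K=8$. Part (i) of Theorem \ref{th:na} improves on both bounds for all $n$ and all $\epsilon>0$, and part (ii) doubles the exponent. The original inequality of \citet{BC} involves the variance under Poisson sampling, and may still be preferable when that variance is small.

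\subsection{Comparison with \citet{PP} and \citet{FH}}

Theorem 3.1 of \citet{PP} gives $K=8$ for fixed-size CNA designs, and covers all statistics that are Lipschitz for the Hamming distance. The example in their Section 1.2, in which one unit is drawn from each of $N/2$ pairs, already gives the lower bound in (ii) for $f=1/2$. For $f<1/2$ the constant exceeds $2$. It is then out of reach of the strongly Rayleigh designs, which provide the usual examples of CNA designs (see Appendix \ref{app:four}).

Our upper bound in (ii) takes the better of two Chernoff bounds, one for a set and one for its complement. This device is used by \citet[Section 4]{FH}, who obtain \eqref{eq:K2} with $K=3/\log2$ for counts under ordered pivotal sampling.

\section{Four sampling procedures}\label{sec:four}

Call an \emph{elimination step} the removal of one unit from the current sample, unit $k$ being removed with a probability $r_k$ that does not depend on the rest of the sample. The procedure of \citet{Til96} applies $N-n$ such steps to $U$. The procedure of \citet{Chao} starts from the first $n$ units and adds the others one at a time, each addition being followed by an elimination step. The generalized Midzuno method \citep{DT} selects the complement of a sample drawn by Till\'e's procedure with inclusion probabilities $1-\pi_k$. The values of the $r_k$ can be read from \citet[Algorithms 2--4]{CG} and are not needed here.

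The method of \citet{Bre} applies when all the $\pi_k$ are smaller than $1$. It maintains a vector $(p_k)$, initially equal to $(\pi_k)$. When $m$ draws remain, a unit $j$ not yet selected is drawn with probability proportional to $p_j(m-p_j)/(1-p_j)$. Each other unselected unit has $p_k$ replaced by $(m-1)p_k/(m-p_j)$, and then $p_j$ is set to $1$. The successive vectors form a martingale which ends at $(I_k)$.

\begin{theo}\label{th:four}
For each of these four procedures, the best constant is $2$. Moreover, Chao's procedure, Till\'e's elimination procedure and the generalized Midzuno method are CNA.
\end{theo}

\citet{CG} ask whether Brewer's method is NA. The answer is negative.

\begin{prop}\label{prop:brewer}
For Brewer's method with $N=5$, $n=3$ and inclusion probabilities $(0.99,\,0.99,\,0.34,\,0.34,\,0.34)$, we have $\pi_{12}>\pi_1\pi_2$. This design is therefore not NA, and satisfies neither $(H_0)$ nor $(H_1)$.
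\end{prop}

\section{Conclusion}\label{sec:conc}

We have located the best constant in \eqref{eq:K} to within $0.01$ under the conditional Sen-Yates-Grundy conditions, and found it exactly for the other classes considered. The strict inequality $K_1>4$ shows that conditioning only on inclusions gives weaker concentration than CNA, even for linear statistics.

The worst-case exponent under $(H_1)$ remains unknown when $\mu<1/2$ and $\delta>1-2\mu$, where we have only placed it between \eqref{eq:J2} and \eqref{eq:Jbar}. Finding it would give the exact value of $K_1$. The best constant under $(H_1)$ for a prescribed sampling fraction is also left open.

\begin{thebibliography}{99}

\bibitem[Arratia and Baxendale(2015)]{AB}
Arratia, R. and Baxendale, P. (2015). Bounded size bias coupling: a Gamma function bound, and universal Dickman-function behavior. \emph{Probab. Theory Related Fields}, 162:411--429.

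\bibitem[Bertail and Cl\'emen\c{c}on(2019)]{BC}
Bertail, P. and Cl\'emen\c{c}on, S. (2019). Bernstein-type exponential inequalities in survey sampling: conditional Poisson sampling schemes. \emph{Bernoulli}, 25(4B):3527--3554.

\bibitem[Borcea et~al.(2009)]{BBL}
Borcea, J., Br\"and\'en, P. and Liggett, T.~M. (2009). Negative dependence and the geometry of polynomials. \emph{J. Amer. Math. Soc.}, 22:521--567.

\bibitem[Brewer(1975)]{Bre}
Brewer, K. (1975). A simple procedure for sampling $\pi$pswor. \emph{Austral. J. Statist.}, 17:166--172.

\bibitem[Chao(1982)]{Chao}
Chao, M. (1982). A general purpose unequal probability sampling plan. \emph{Biometrika}, 69:653--656.

\bibitem[Chauvet and Gerber(2020)]{CG}
Chauvet, G. and Gerber, M. (2020). Exponential inequalities for sampling designs. arXiv:2006.16600.

\bibitem[Deville and Till\'e(1998)]{DT}
Deville, J.-C. and Till\'e, Y. (1998). Unequal probability sampling without replacement through a splitting method. \emph{Biometrika}, 85:89--101.

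\bibitem[Feder and Mihail(1992)]{FM}
Feder, T. and Mihail, M. (1992). Balanced matroids. In \emph{Proc. 24th ACM Symposium on Theory of Computing}, pages 26--38.

\bibitem[Foster and Hart(2024)]{FH}
Foster, D.~P. and Hart, S. (2024). Large deviations inequalities for unequal probability sampling without replacement. arXiv:2411.03955.

\bibitem[G{\aa}rding(1959)]{Gar}
G{\aa}rding, L. (1959). An inequality for hyperbolic polynomials. \emph{J. Math. Mech.}, 8:957--965.

\bibitem[Hoeffding(1963)]{Hoe}
Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58:13--30.

\bibitem[Joag-Dev and Proschan(1983)]{JP}
Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables with applications. \emph{Ann. Statist.}, 11:286--295.

\bibitem[Kahn and Neiman(2010)]{KN}
Kahn, J. and Neiman, M. (2010). Negative correlation and log-concavity. \emph{Random Structures Algorithms}, 37:367--388. arXiv:0712.3507.

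\bibitem[Massart(1990)]{Mas}
Massart, P. (1990). The tight constant in the Dvoretzky-Kiefer-Wolfowitz inequality. \emph{Ann. Probab.}, 18:1269--1283.

\bibitem[Panconesi and Srinivasan(1997)]{PS}
Panconesi, A. and Srinivasan, A. (1997). Randomized distributed edge coloring via an extension of the Chernoff-Hoeffding bounds. \emph{SIAM J. Comput.}, 26:350--368.

\bibitem[Pemantle(2000)]{Pem}
Pemantle, R. (2000). Towards a theory of negative dependence. \emph{J. Math. Phys.}, 41:1371--1390.

\bibitem[Pemantle and Peres(2014)]{PP}
Pemantle, R. and Peres, Y. (2014). Concentration of Lipschitz functionals of determinantal and other strong Rayleigh measures. \emph{Combin. Probab. Comput.}, 23:140--160.

\bibitem[Till\'e(1996)]{Til96}
Till\'e, Y. (1996). An elimination procedure for unequal probability sampling without replacement. \emph{Biometrika}, 83:238--241.

\end{thebibliography}

\appendix
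\section{Proofs}

\subsection{Proof of Theorem \ref{th:upper} and Corollary \ref{cor:miss}}

The argument iterates a size-bias inequality for tail probabilities, as in \citet{AB}. The additional ingredient is the bound \eqref{eq:budget}, which uses the fixed size.

Fix $\bar u>0$ and $z\ge0$, and put
\[
\rho(t)=\frac{t}{\min(\bar u,z+t)}\quad(t>0),\qquad C(D)=\int_0^{D^+}\log\{1+\rho(t)\}\,dt .
\]
The function $\rho(t)=\max\{t/\bar u,\,t/(z+t)\}$ is non-decreasing. In the next lemma, we allow $0\le n\le N$ and null inclusion probabilities.

\begin{lemma}\label{lem:ind}
Consider a design of fixed size $n$ satisfying $(H_1)$, and let $W=\sum_{k\in S}w_k$ with $w\in[0,1]^U$. If $u=E(W)$ and $D\in\mathbb R$ satisfy $u\le\bar u$ and $n-u-D\le z$, then $\Pr(W\ge u+D)\le e^{-C(D)}$.
\end{lemma}

\begin{proof}
We use induction on $n$, with $\bar u$ and $z$ fixed. The cases $n=0$ and $D\le0$ are trivial, so let $n\ge1$ and $D>0$. Units with $\pi_k=0$ are discarded. Put $d_k=E(W\mid k\in S)-u$.

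Given $k\in S$, the sample $S\setminus\{k\}$ follows a design of size $n-1$ which satisfies $(H_1)$. For this design, $W-w_k$ has mean
\[
u_k=u+d_k-w_k=\sum_{l\ne k}w_l\pi_{l|\{k\}}\le u\le\bar u .
\]
In particular $d_k\le1$. Also, $(n-1)-u_k-(D-d_k)=n-u-D-(1-w_k)\le z$. The induction hypothesis, applied with $D-d_k$, gives
\[
\Pr(W\ge u+D\mid k\in S)\le e^{-C(D-d_k)}\le e^{-C(D)}\{1+\rho(D)\}^{d_k^+}\le e^{-C(D)}\{1+\rho(D)d_k^+\},
\]
where we used the monotonicity of $\rho$ and $0\le d_k^+\le1$. Therefore
\begin{align}
(u+D)\Pr(W\ge u+D)&\le E\big(W\,1_{\{W\ge u+D\}}\big)\notag\\
&=\sum_k\pi_kw_k\Pr(W\ge u+D\mid k\in S)\notag\\
&\le e^{-C(D)}\Big\{u+\rho(D)\sum_k\pi_kw_kd_k^+\Big\}.\label{eq:sb}
\end{align}
We claim that
\begin{equation}\label{eq:budget}
\sum_k\pi_kw_kd_k^+\le\min(u,\,n-u).
\end{equation}
The bound by $u$ follows from $d_k^+\le1$. Since $W=n-\sum_l(1-w_l)I_l$, we also have
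\[
\pi_kd_k=\Cov(I_k,W)\le\sum_{l\ne k}(1-w_l)(\pi_k\pi_l-\pi_{kl}).
\]
The right-hand side is non-negative by $(H_1)$, so it bounds $\pi_kd_k^+$ as well. For a fixed-size design, $\sum_{k:k\ne l}(\pi_k\pi_l-\pi_{kl})=\pi_l(1-\pi_l)$. Summing over $k$ yields $\sum_k\pi_kd_k^+\le\sum_l(1-w_l)\pi_l=n-u$, which proves \eqref{eq:budget}.

Finally, $\min(u,n-u)\le\min(\bar u,z+D)=D/\rho(D)$. The term in braces in \eqref{eq:sb} is thus at most $u+D$, and the lemma follows.
\end{proof}

Theorem \ref{th:upper} is the case $\bar u=n\mu$, $z=n(1-\mu-\delta)$ and $D=n\delta$.

For Corollary \ref{cor:miss}, let $w$ be the indicator of $U\setminus B$, and take $\bar u=n$, $z=0$ and $D=\sum_{k\in B}\pi_k$. Then $\rho=1$ on $(0,D]$, so $C(D)=D\log2$. The base is optimal by \eqref{eq:pair}, where $\sum_{k\in B}\pi_k=1$ and $M$ is arbitrary. \qed

\subsection{Proof of Theorem \ref{th:lower}}

\subsubsection{The case $\mu\ge1/2$}

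Let $m=\lfloor(1-\mu)n\rfloor$. Take $m$ independent copies of the design of Section \ref{sec:ex}. Add $n-2m$ independent strata of $M$ units, from each of which one unit is drawn uniformly. Let $B$ be the union of the $m$ second groups, and let $A$ be the rest of the population.

All the inclusion probabilities equal $1/M$. The strata remain independent given $T\subset S$, so $(H_1)$ holds. Moreover $E(X)=n-m$. By \eqref{eq:pair}, with probability $(1-1/M)^m$ every copy contributes $0$ or $2$ to $Z=n-X$. Given this event, $Z/2$ is binomial with parameters $m$ and $1/2$. Since $\kl\{(1-x)/2,1/2\}=\psi(x)$, Stirling's formula gives
\[
\Pr\{X-E(X)\ge n\delta\}\ge(1-1/M)^m\exp\big[-n(1-\mu)\psi\{\delta/(1-\mu)\}+o(n)\big].
\]
In view of \eqref{eq:J1}, it suffices to take $M$ large.

\subsubsection{The case $\mu<1/2$: construction of the design}

Let $g(x)=x$ for $0<x\le1$ and $g(x)=1+\log x$ for $x\ge1$. Fix $\eta>0$ and put $r(t)=g\{\mu/(t+\eta)\}$ for $t\in[0,1]$. The function $r$ is positive, and its derivative
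\begin{equation}\label{eq:ode}
r'(t)=-\frac{\min\{r(t),1\}}{t+\eta}
\end{equation}
is Lipschitz. We consider the two-group design, with $N_A,N_B\ge n$, in which
\begin{equation}\label{eq:law}
\Pr(Z=j)\ \propto\ \binom nj\prod_{i=1}^j\frac1{r(i/n)},\qquad j=0,\dots,n.
\end{equation}
Let $T$ have $a$ units in $A$ and $b$ units in $B$, with $s=n-a-b\ge2$. Let $L$ have the law of $Z-b$ given $T\subset S$. By \eqref{eq:two},
\begin{equation}\label{eq:L}
\Pr(L=\ell)\ \propto\ \Pr(Z=b+\ell)\,(n-b-\ell)_a\,(b+\ell)_b,\qquad \ell=0,\dots,s,
\end{equation}
and this law does not depend on $N_A$ or $N_B$. Write $\bar\ell=E(L)$ and $\sigma^2=\Var(L)$.

\begin{lemma}\label{lem:var}
There exists $n_0(\mu,\eta)$ such that, for $n\ge n_0$ and all such $a$ and $b$,
\[
\sigma^2<\min(\bar\ell,\,s-\bar\ell).
\]
\end{lemma}

\begin{proof}
Put $G(\ell)=\ell\,r\{(b+\ell)/n\}$ for real $\ell\in[0,s]$. By \eqref{eq:law} and \eqref{eq:L},
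\begin{equation}\label{eq:rec}
(s-\ell+1)\Pr(L=\ell-1)=G(\ell)\Pr(L=\ell),\qquad \ell=1,\dots,s.
\end{equation}
This gives the Stein-type identity $E\{(s-L)F(L+1)\}=E\{G(L)F(L)\}$ for any function $F$. Taking $F=1$ and then $F(\ell)=\ell-\bar\ell$, we get
\begin{equation}\label{eq:stein}
\sigma^2+\Cov\{G(L),L\}=s-\bar\ell=E\,G(L).
\end{equation}
By \eqref{eq:ode}, with $r$ evaluated at $(b+\ell)/n$,
\begin{equation}\label{eq:Gp}
G'(\ell)=r-\frac{\ell\,\min(r,1)}{b+\ell+\eta n}\ge r-\frac{\min(r,1)}{1+\eta}>0 .
\end{equation}
The covariance in \eqref{eq:stein} is therefore positive, and $\sigma^2<s-\bar\ell$.

For the other inequality, we first bound the third moment. The law proportional to $e^{\lambda\ell}\Pr(L=\ell)$ satisfies \eqref{eq:rec} with $e^{-\lambda}G$ in place of $G$. By the same argument, its variance is at most $s$. This variance is the second derivative of $\log Ee^{\lambda L}$, so $Ee^{\lambda(L-\bar\ell)}\le e^{s\lambda^2/2}$ for all real $\lambda$. Consequently $E|L-\bar\ell|^3\le c_0s^{3/2}$ for an absolute constant $c_0$.

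Below, $c_1,c_2,c_3$ depend only on $\mu$ and $\eta$. Since $r$ and $r'$ are Lipschitz and $s\le n$,
\[
|G(\ell)-G(\bar\ell)-G'(\bar\ell)(\ell-\bar\ell)|\le c_1(\ell-\bar\ell)^2/n .
\]
We insert this expansion in the first and last members of \eqref{eq:stein}. With $\bar r=r\{(b+\bar\ell)/n\}$, we obtain
\[
\sigma^2\{1+G'(\bar\ell)\}\le\bar\ell\,\bar r+c_1(s+c_0s^{3/2})/n\le\bar\ell\,\bar r+c_2s/\sqrt n .
\]
By \eqref{eq:stein}, $s\le(1+\max r)\bar\ell$. By \eqref{eq:Gp}, $1+G'(\bar\ell)\ge\bar r+\eta/(1+\eta)$. Hence
\[
\sigma^2\le\bar\ell\ \frac{\bar r+c_3/\sqrt n}{\bar r+\eta/(1+\eta)},
\]
which is smaller than $\bar\ell$ as soon as $c_3/\sqrt n<\eta/(1+\eta)$.
\end{proof}

Fix $n\ge n_0$. For distinct $k,l\in B\setminus T$,
\[
\pi_{kl|T}=\frac{E\{L(L-1)\}}{(N_B-b)(N_B-b-1)},\qquad \pi_{k|T}\pi_{l|T}=\frac{\bar\ell^{\,2}}{(N_B-b)^2}.
\]
The inequality $\sigma^2<\bar\ell$ means that $E\{L(L-1)\}<\bar\ell^{\,2}$, so the first quantity is the smaller when $N_B$ is large. Pairs in $A\setminus T$ are treated in the same way, with $s-L$ in place of $L$. For $k\in A\setminus T$ and $l\in B\setminus T$, the conditional covariance is $-\sigma^2/\{(N_A-a)(N_B-b)\}\le0$. There are finitely many pairs $(a,b)$, and the conditions with $s\le1$ are trivial. Thus $(H_1)$ holds whenever $N_A$ and $N_B$ are large enough.

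The inequalities of Lemma \ref{lem:var} are strict, so they survive a small perturbation of \eqref{eq:law}. We may therefore replace \eqref{eq:law} by a law with rational probabilities, while changing each probability by a factor between $1/2$ and $2$. We can then choose $N_A$ and $N_B$ large with $N_A/N_B=E(X)/E(Z)$. The resulting design satisfies $(H_1)$ and has equal inclusion probabilities.

\subsubsection{The case $\mu<1/2$: the tail probability}

By \eqref{eq:ode}, $t\,r(t)$ is strictly increasing, so the equation $t\,r(t)=1-t$ has a unique root $z_\eta\in(0,1)$. The function
\[
\Phi_\eta(z)=\int_z^{z_\eta}\log\frac{1-t}{t\,r(t)}\,dt
\]
is continuous and strictly convex on $[0,1]$, with minimum $0$ at $z_\eta$. Stirling's formula and a Riemann sum in \eqref{eq:law} give, uniformly in $j$,
\[
\Pr(Z=j)=\exp\{-n\Phi_\eta(j/n)+O(\log n)\}.
\]
The perturbation above does not affect this estimate. It follows that $E(Z)/n\to z_\eta$ and, if $\delta<z_\eta$, that
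\[
\liminf_{n\to\infty}\frac1n\log\Pr\{X-E(X)\ge n\delta\}\ge-\Phi_\eta(z_\eta-\delta).
\]
As $\eta\to0$, $t\,r(t)$ converges to $t\,g(\mu/t)$, uniformly on compact subsets of $(0,1]$. The limit equals $\mu$ for $t\ge\mu$, and $\mu\{1-\varphi(-x)\}$ for $t=\mu(1-x)\le\mu$. Since $1-\mu>\mu$, we get $z_\eta\to1-\mu$ and
\[
\Phi_\eta(z_\eta-\delta)\to\int_{1-\mu-\delta}^{1-\mu}\log\frac{1-t}{\mu}\,dt-\mu\int_0^h\log\{1-\varphi(-x)\}\,dx=\bar J(\mu,\delta).
\]
Choosing $\eta$ small enough completes the proof. \qed

\subsection{Proof of Theorem \ref{th:const}}

\subsubsection{The lower bound}

By Theorem \ref{th:lower} and \eqref{eq:K2}, any valid constant is at least $4\delta^2/\bar J(\mu,\delta)$. Take $\mu=10/21$ and $\delta=2/15$, so that $\delta/\mu=0.28$ and $h=0.18$. We have $\varphi(0.28)<0.035981$ and
\[
\int_0^{h}\varphi(-t)\,dt=\sum_{j\ge2}\frac{h^{j+1}}{(j+1)j(j-1)}<0.0010193 .
\]
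For $0\le t\le0.18$, we have $\varphi(-t)\le0.54\,t^2<0.018$. Also, $-\log(1-x)\le x+0.51x^2$ for $0\le x\le0.018$. Hence
\[
-\int_0^h\log\{1-\varphi(-t)\}\,dt<0.0010193+0.51\,(0.54)^2h^5/5<0.001025 .
\]
It follows that $K_1\ge4(0.28)^2/(2.1\times0.037006)>4.035$.

\subsubsection{The upper bound}

\begin{lemma}\label{lem:num}
If $0\le h\le d$, then $(2+d-h)\{\varphi(d)+h^3/6\}\ge0.9889\,d^2$.
\end{lemma}

\begin{proof}
Let $d>0$. By Taylor's formula and the Cauchy-Schwarz inequality,
\[
\frac{\varphi(d)}{d^2}=\int_0^1\frac{1-t}{1+td}\,dt\ge\frac{\big\{\int_0^1(1-t)(1-0.3t)\,dt\big\}^2}{\int_0^1(1-t)(1-0.3t)^2(1+td)\,dt}=\frac{1215}{2445+727d}\ge\frac1{\alpha+\beta d},
\]
with $\alpha=2.0124$ and $\beta=0.5984$. Write $h=\theta d$. It is enough to show that
\[
P=\{2+(1-\theta)d\}\{1+(\alpha+\beta d)\theta^3d/6\}-0.9889(\alpha+\beta d)
\]
is non-negative, and by continuity we may assume that $0<\theta\le1$. We expand $P$ and drop the non-negative term in $d^3$:
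\[
P\ge0.0099+(0.4082-\theta+0.6708\,\theta^3)\,d+\theta^3(3.2092-2.0124\,\theta)\,d^2/6 .
\]
By the arithmetic-geometric mean inequality, the first and last terms sum to at least $d\,\theta^2F(\theta)$, where
\[
F(\theta)=\{0.0066\,(3.2092/\theta-2.0124)\}^{1/2}.
\]
For $a,b>0$, the function $(a/\theta-b)^{1/2}$ is convex for $0<\theta\le3a/(4b)$. Hence $F$ is convex on $(0,1]$, and its tangent at $2/3$ gives $F(\theta)\ge0.2527-0.1753\,\theta$. Therefore
\[
P/d\ge0.4082-\theta+0.2527\,\theta^2+0.4955\,\theta^3 .
\]
At $\theta=2/3$, this cubic exceeds $0.0006$ and has slope $-0.0024$. Its second derivative is at least $1/2$ on $[0,1]$. It is thus at least $0.0006-0.0024^2>0$ on that interval.
\end{proof}

If $\mu\ge1/2$, then \eqref{eq:J1} and $\psi(x)\ge x^2/2$ give $J(\mu,\delta)\ge\delta^2$. If $\mu<1/2$, put $d=\delta/\mu>0$. Then $h=(d+2-1/\mu)^+$, so that $h\le d$ and $1/\mu\ge2+d-h$. Since $-\log\sqrt{1-t^2}\ge t^2/2$, equation \eqref{eq:J2} and Lemma \ref{lem:num} give
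\[
\frac{J(\mu,\delta)}{\delta^2}\ge\frac{\varphi(d)+h^3/6}{\mu d^2}\ge0.9889 .
\]
By Theorem \ref{th:upper} and \eqref{eq:K2}, $K_1\le4/0.9889<4.045$. \qed

\subsection{Proof of Theorem \ref{th:na}}

\subsubsection{The upper bounds}

Let $V=n(1-f)$ and $\Lambda(\lambda)=\log Ee^{\lambda\{W-E(W)\}}$. We show that, for $\lambda\ge0$,
\begin{equation}\label{eq:mgf}
\Lambda(\lambda)\le V\lambda^2/2\ \text{ under }(H_0),\qquad \Lambda(\lambda)\le V\lambda^2/4\ \text{ under NA}.
\end{equation}
Chernoff's bound then gives \eqref{eq:K2} with $K=8(1-f)$ and $K=4(1-f)$, respectively.

Since $e^{\Lambda(\lambda)}$ is convex in $w\in[0,1]^U$, we may assume that $W=X=|S\cap A|$ for some set $A$. Put $B=U\setminus A$, $Z=n-X$ and $D=\Lambda'(\lambda)\ge0$. By the convexity of $\Lambda$,
\begin{equation}\label{eq:leg}
\Lambda(\lambda)\le\lambda D-\Lambda^*,\qquad \Lambda^*=\sup_{t\ge0}\{tD-\Lambda(t)\}\ge0.
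\end{equation}
We may therefore assume that $D>0$, so that $X$ is not constant. Let $p_A=E(X)/N_A$ and $p_B=E(Z)/N_B$. As $E(X)+D$ is the mean of $X$ under an exponentially tilted law, the numbers $p_A$, $p_A+D/N_A$, $p_B$ and $p_B-D/N_B$ all lie in $(0,1)$.

Under $(H_0)$, the argument of \citet{PS} gives, for $t\ge0$,
\[
Ee^{tX}=\sum_{T\subset A}(e^t-1)^{|T|}\Pr(T\subset S)\le\prod_{k\in A}\{1+\pi_k(e^t-1)\}\le\{1+p_A(e^t-1)\}^{N_A}.
\]
Hence $\Lambda^*\ge N_A\kl(p_A+D/N_A,p_A)$. Under NA, \eqref{eq:prod} gives in addition $Ee^{-tZ}\le\{1+p_B(e^{-t}-1)\}^{N_B}$, and hence $\Lambda^*\ge N_B\kl(p_B-D/N_B,p_B)$.

Let $v(p)=p(1-p)$. As $1/v$ is convex, Jensen's inequality yields the bound of \citet{Mas},
\[
\kl(p+x,p)=x^2\int_0^1\frac{1-t}{v(p+tx)}\,dt\ge\frac{x^2}{2v(p+x/3)} .
\]
Put $V_A=N_Av\{p_A+D/(3N_A)\}$ and $V_B=N_Bv\{p_B-D/(3N_B)\}$. Both are positive, and $V_A+V_B\le Nv(f)=V$ by the concavity of $v$. Thus $\Lambda^*\ge D^2/(2V_A)\ge D^2/(2V)$ under $(H_0)$, and $\Lambda^*\ge D^2/\{2\min(V_A,V_B)\}\ge D^2/V$ under NA. Inserting these bounds in \eqref{eq:leg} and maximizing over $D$ proves \eqref{eq:mgf}.

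\subsubsection{The lower bound in (i)}

Fix rational numbers $\beta\in(0,1)$ and $0<\tau<\min\{\beta f,(1-\beta)(1-f)\}$. Let $N\to\infty$ along values for which $N_B=\beta N$, $fN_B$, $u=fN_A$ and $D=\tau N$ are integers, where $N_A=N-N_B$. Let $p_N$ be the probability that a binomial variable with parameters $N_A$ and $f$ equals $u+D$, and put $\eta=p_N/N^3$.

Consider the two-group design in which $X=u+D$ with probability $\eta$, $X=u-1$ with probability $D\eta$, and $X=u$ otherwise. Then $E(X)=u$, so all the inclusion probabilities equal $f$. By \eqref{eq:two}, $(H_0)$ states that, for all $a$ and $b$,
\[
E\{Q_A(X)Q_B(Z)\}\le1,\qquad Q_A(x)=\frac{(x)_a}{(N_A)_af^a},\quad Q_B(x)=\frac{(x)_b}{(N_B)_bf^b}.
\]
This is clear if $a,b\le1$, since $\Cov(X,Z)\le0$. Suppose that $\max(a,b)\ge2$.

We have $Q_A(u)=\prod_{i<a}\{(u-i)^+/(u-fi)\}\le1$, and this product is at most $1-(1-f)/N$ if $a\ge2$. The same holds for $Q_B(fN_B)$. The value $X=u$ thus contributes at most $1-(1-f)/N$ to the expectation.

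The functions $Q_A$ and $Q_B$ are non-negative and non-decreasing on the non-negative integers. They have mean $1$ under the binomial laws with parameters $(N_A,f)$ and $(N_B,f)$. Hence $Q_A(u+D)\le1/p_N$ and $Q_B(fN_B+1)=O(\sqrt N)$. The other two values of $X$ therefore contribute at most $N^{-3}+O(D\eta\sqrt N)=O(N^{-3/2})$, uniformly in $a$ and $b$. So $(H_0)$ holds for large $N$.

Finally,
\[
\Pr\{X-E(X)\ge D\}=\eta=\exp\big[-N_A\kl\{f+\tau/(1-\beta),f\}+O(\log N)\big].
\]
Thus \eqref{eq:K2} requires $K\ge4\tau^2/[f(1-\beta)\kl\{f+\tau/(1-\beta),f\}]$. As $\tau\to0$, this bound tends to $8(1-f)(1-\beta)$, and $\beta$ is arbitrary.

\subsubsection{The lower bound in (ii)}

We use the theorem of \citet{FM} in the following form \citep[see][Theorem 13 and the paragraph after it]{KN}. A fixed-size design is CNA if, whenever the values of some indicators are fixed, any two of the remaining indicators have a non-positive conditional covariance. We check this condition through log-concavity, as \citet{Pem} does for exchangeable measures.

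Suppose first that $f\le1/2$. Let $N_A=N_B=m$ and $n=2\nu$, where $\nu=fm$ is an integer. Put
\[
\gamma^2=\frac{\nu(\nu+1)}{(m-\nu)(m-\nu+1)},\qquad q(x)=\binom mx\frac{\gamma^x}{(1+\gamma)^m},
\]
with $\gamma>0$. Consider the two-group design in which
\[
\Pr(X=x)\ \propto\ q\{\min(x,n-x)\},\qquad x=0,\dots,n.
\]
It is symmetric in $A$ and $B$, so its inclusion probabilities are equal.

The sequence $c(x)=\Pr(X=x)/q(x)$ is constant for $x\le\nu$. For $0\le j<\nu$,
\[
\frac{c(\nu+j+1)}{c(\nu+j)}=\frac1{\gamma^2}\,\frac{\nu(\nu+1)-j(j+1)}{(m-\nu)(m-\nu+1)-j(j+1)} .
\]
This ratio equals $1$ at $j=0$, and it is non-increasing in $j$ because $\nu\le m-\nu$. Hence $c$ is log-concave on $\{0,\dots,n\}$.

Now fix the values of some indicators, on an event of positive probability. Suppose that $a$ units of $A$ are included and $m'$ units of $A$ are left free, and that $b$ units of $B$ are included and $b'$ are excluded. A compatible configuration on $A$ with $x$ selected units has conditional probability proportional to
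\[
\omega(x)=\gamma^xc(x)\,(n-x)_b\,(m-n+x)_{b'},
\]
with $\omega=0$ outside $\{0,\dots,n\}$. As a product of such sequences, $\omega$ is log-concave and has no internal zeros. Two given free units of $A$ take prescribed values, of which $i\in\{0,1,2\}$ equal $1$, with probability proportional to
\[
\Omega_i=\sum_j\binom{m'-2}{j}\,\omega(a+i+j).
\]
Convolution preserves log-concavity for sequences without internal zeros. Therefore $\Omega_0\Omega_2\le\Omega_1^2$, which says that the conditional covariance is non-positive. The same holds in $B$ by symmetry. All pairs of free units from different groups have the same conditional covariance, and these covariances sum to minus the conditional variance of $X$. The design is thus CNA.

For $x\ge\nu$, we have $\Pr(X=x)\ge q(n-x)/2$. Moreover $\gamma/(1+\gamma)\to f$ as $m\to\infty$. Hence, for $0<\tau<f$,
\[
\Pr\{X-E(X)\ge\tau m\}\ge\exp\{-m\kl(f-\tau,f)+o(m)\}.
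\]
Inequality \eqref{eq:K2} then requires $K\ge2\tau^2/\{f\kl(f-\tau,f)\}$, and this bound tends to $4(1-f)$ as $\tau\to0$.

If $f>1/2$, we take the complement of the sample constructed for $1-f$. This preserves the CNA property and, by symmetry, the law of $X-E(X)$. We obtain $K\ge2\tau^2/\{f\kl(1-f-\tau,1-f)\}$, which again tends to $4(1-f)$. \qed

\subsection{Proof of Theorem \ref{th:four}}\label{app:four}

A polynomial is \emph{stable} if it does not vanish when all its variables lie in the open upper half-plane $\mathbb H$. A design is \emph{strongly Rayleigh} if its generating polynomial $P(z)=E\prod_{k\in S}z_k$ is stable. Such designs are CNA \citep{BBL}.

A deterministic sample has a stable polynomial, and adding a new unit $k$ multiplies $P$ by $z_k$. An elimination step replaces $P$ by $\tilde P=\sum_kr_k\,\partial P/\partial z_k$. It is standard that this preserves stability, and we recall the argument. As a function of $z_k$, the ratio $(\partial P/\partial z_k)/P$ is either $0$ or $1/(z_k-x)$ with $x\notin\mathbb H$. Hence $\tilde P/P$ has a non-positive imaginary part when all the variables lie in $\mathbb H$. It is not identically zero, so by the open mapping theorem it does not vanish there. Lastly, the complement of a sample of size $m$ has polynomial $(-1)^mP(-1/z_1,\dots,-1/z_N)\prod_kz_k$, which is stable if $P$ is. The procedures of Chao and Till\'e and the generalized Midzuno method are therefore strongly Rayleigh, and so CNA.

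The next argument is classical for hyperbolic polynomials \citep[see][]{Gar}. Consider a strongly Rayleigh design of size $n$ and positive numbers $z_k$. The polynomial $t\mapsto P(z_1+t,\dots,z_N+t)$ is monic of degree $n$, with positive coefficients and real roots. It thus equals $\prod_{i=1}^n(t+x_i)$, where $x_i>0$ and $\sum_ix_i=\sum_k\pi_kz_k$. By the arithmetic-geometric mean inequality,
\[
P(z)\le\Big(\sum_k\pi_kz_k/n\Big)^n .
\]
Taking $z_k=e^{\lambda w_k}$ and applying Hoeffding's lemma, we obtain
\begin{equation}\label{eq:hoef}
Ee^{\lambda\{W-E(W)\}}\le e^{n\lambda^2/8}.
\end{equation}

For Brewer's method, we use the martingale $\sum_kp_kw_k$ of \citet{CG}, but bound the range of its increments. Suppose that $m$ draws remain. The $p_k$ of the unselected units sum to $m$; let $\bar w\in[0,1]$ be the mean of their $w_k$ with weights $p_k/m$. If unit $j$ is drawn, the increment is
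\[
(1-p_j)\Big(w_j-\frac{m\bar w-p_jw_j}{m-p_j}\Big)=\frac{m(1-p_j)}{m-p_j}\,(w_j-\bar w).
\]
The first factor on the right lies in $[0,1]$. The increment thus lies in $[-\bar w,1-\bar w]$, an interval of length $1$ which is known before the draw. Applying Hoeffding's lemma to each of the $n$ draws gives \eqref{eq:hoef} again.

By Chernoff's bound, \eqref{eq:hoef} implies \eqref{eq:K2} with $K=2$. Conversely, with equal inclusion probabilities the four procedures reduce to simple random sampling. If $|A|=N/2$ and $N\to\infty$, then $|S\cap A|$ converges in law to a binomial variable with parameters $n$ and $1/2$. Letting $n\to\infty$ in \eqref{eq:K2} then gives $K\ge4\delta^2/\kl(1/2+\delta,1/2)$, which tends to $2$ as $\delta\to0$. \qed

\subsection{Proof of Proposition \ref{prop:brewer}}

Call units $1$ and $2$ large, and the others small. At the first draw, the weights are $198.99$ for a large unit and $1.3703\ldots$ for a small one. A small unit is therefore drawn with probability greater than $0.01$.

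The $p_k$ of the remaining units then become $99/133$ and $34/133$, with weights $3.656\ldots$ and $0.599\ldots$ Two units of each kind remain, so a second small unit is drawn with probability greater than $0.14$. The last small unit is then drawn with probability $34/232>0.14$. Hence
\[
\pi_{12}-\pi_1\pi_2=\Pr(I_1=I_2=0)-(0.01)^2>0.01\,(0.14)^2-(0.01)^2>0 .
\]
\qed

\end{document}
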